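# Rapid mixing of a Gibbs sampler for node-level communities in edge exchangeable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block vertex components model (B-VCM) of Zhang and Dempsey describes interaction networks whose latent communities each follow their own power law. Whether its posterior can be computed at scale was left open. We consider $m$ sender–receiver interactions, a fixed number of blocks with positive and distinct connection profiles, and compactly supported priors on the power-law parameters. We prove that a collapsed Gibbs sampler, started from any labelling, reaches the joint posterior of all labels and parameters in polylogarithmically many sweeps. Convergence is in total variation, up to label switching, and the fixed contrast between blocks may be arbitrarily weak. The sampler updates the $\lceil\log\log m\rceil$ largest nodes jointly. With block-specific exponents, we assume that the model is well specified and replace one parameter draw by a plug-in estimate. With a shared exponent, the result is a worst-case mixing time bound, valid for all propensities with a common power-law tail. In contrast, the Gibbs sampler that keeps the block propensity matrix in its state can need exponentially many iterations.

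***Keywords—*** Edge Exchangeable Model, Community Detection, Gibbs Sampler, Mixing Time, Pitman–Yor Process

## 1 Introduction

Messages and replies on an online platform arrive one at a time, and the network is a by-product of this stream. Edge exchangeable models [7, 8] take the interaction as the sampling unit and can reproduce the sparsity and heavy-tailed degrees of such data. Zhang and Dempsey [18] added latent node communities to this framework. In their B-VCM every community has its own Pitman–Yor law, and hence its own power-law exponent.

In these networks a fixed fraction of the nodes is seen only once, however many interactions are recorded. The labels of such nodes generally cannot be determined, so [18] bases inference on the posterior distribution, explored by Gibbs sampling. Their recovery theorem concerns a different procedure: one majority-vote update of a good labelling, for two symmetric blocks. They leave scalable posterior computation as an open problem, and suggest that the certainty of high-degree labels should help [18, Remark 3.1].

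We solve this problem for single-commentator interactions, positive and distinct block profiles, and compactly supported priors on the power-law parameters. A modified Gibbs sampler produces an asymptotically exact posterior draw after $(\log m)^{O(1)}$ passes through the data. The guarantee covers the uncertain low-degree labels jointly with the parameters, including the exponents of blocks that contain a vanishing fraction of the nodes.

### 1.1 Relevant Prior Work

For the stochastic block model, Zhuo and Gao [20] prove polynomial mixing of a Metropolis–Hastings chain. They need a good initial labelling, and they work in the exact recovery regime, where the posterior concentrates on one partition. Liu, Mohanty, Rajaraman and Wu [15] prove almost linear mixing for high-temperature Ising models on sparse two-community graphs. Bhamidi et al. [3] show that a modularity-based chain can be exponentially slow from distant starts. We know of no earlier mixing bound for an edge exchangeable model with latent communities.

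Ascolani and Zanella [1] obtain dimension-free mixing for regular hierarchical models from Bayesian asymptotics. Here the latent variables interact, the blocks are estimated at different rates, and our lower bound on the fraction of observed information tends to zero. Inference for a single observed Pitman–Yor partition is studied in [12].

Several known ideas enter the proofs. The treatment of high-degree nodes follows the global-then-local consistency arguments of [4, 19], applied to a version of the objective in [11]. For low-degree nodes we use Dobrushin's comparison method [9]. We write the posterior as a log-concave mixture of weakly dependent laws, as Bauerschmidt and Bodineau [2] do for spin systems. Collapsing, and the link between convergence and missing information, go back to [13, 14].

### 1.2 Outline and main contributions

Section 2 states the model, the priors and the assumptions. Under these, our contributions are the following.

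1. For well-specified block-specific exponents, Algorithm 1 with one plug-in step converges from every labelling in polylogarithmically many sweeps (Theorem 3.1(a)).
2. For a shared exponent, the same holds without the plug-in step, for any propensities with a common power-law tail (Theorem 3.1(b)).
3. For data drawn from the full prior, the number of blocks can be sampled as well (Corollary 3.3).
4. If the propensity matrix is not integrated out, the largest nodes can keep wrong labels for exponentially many iterations (Theorem 3.4).

Section 4 discusses limitations. All proofs are in the Appendix.

## 2 The Block Vertex Components Model

### 2.1 Notation and Data

Each individual $i\in\mathbb N$ has a block $z_i^*\in[K]$ and a propensity $f_i>0$. Propensities sum to one within each block. As in [18, Eq. (5)], the $m$ interactions are independent, with
$$
P\big(E=(i,j)\big)=\bar A_{ij}:=W_{z_i^*z_j^*}f_if_j,\qquad W_{ab}=\pi_a\,\mathcal B(a,b). \tag{1}
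$$
Here $\pi$ is a probability vector and the *propensity matrix* $\mathcal B$ is stochastic. The data $\mathbf Y_m$ are these interactions, with nodes renamed in order of appearance.

Let $A_{ij}$ count the interactions $(i,j)$, and let $v$ be the number of observed nodes. The degree $d_i$ counts the half-edges at $i$, so a loop counts twice. For a labelling $z$ of the observed nodes:

- $n_{ab}(z)$ is the number of interactions from label $a$ to label $b$, and $m_b=n_{b+}+n_{+b}$, where $+$ denotes summation;
- $v_b(z)$ is the number of nodes labelled $b$, and $N_{b,d}(z)$ is the number of these with degree $d$.

Put $w_b=W_{b+}+W_{+b}$. The *profile* of block $b$ is the probability vector
$$p_b=(W_{b1},\dots,W_{bK},W_{1b},\dots,W_{Kb})/w_b.$$

**Assumption 2.1.** The entries of $W$ are positive, and $p_1,\dots,p_K$ are distinct.

**Assumption 2.2.** For each $b$ there is $\alpha_b^*\in(0,1)$ such that $\#\{i:z_i^*=b,\ f_i\ge x\}\asymp x^{-\alpha_b^*}$ as $x\downarrow0$.

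Assumption 2.1 does not require assortativity. Assumption 2.2 holds almost surely for $\mathrm{GEM}(\alpha_b^*,\theta_b^*)$ propensities [16, Ch. 3]. Throughout, $K$, $W$ and $f$ are fixed as $m\to\infty$.

### 2.2 Priors and the Collapsed Posterior

The vector $\pi$ and the rows of $\mathcal B$ have independent symmetric Dirichlet priors with parameters $\omega,\zeta>0$. The propensities of block $b$ have a $\mathrm{GEM}(\alpha_b,\theta_b)$ prior. Each pair $(\alpha_b,\theta_b)$ has a density that is supported on a rectangle
$$\Theta=[\alpha_-,\alpha_+]\times[\theta_-,\theta_+]\subset(0,1)\times(0,\infty)$$
and is bounded away from zero and infinity there. The pairs are i.i.d. under the *block-specific prior* and all equal under the *shared prior*.

Let $g_\alpha(d)=\frac{\alpha}{d}\prod_{k=1}^{d-1}(1-\alpha/k)$, $d\ge1$, be the Sibuya distribution [17]. Under the GEM prior, a given partition of the $m_b$ half-edges of block $b$ into nodes has probability [16, Ch. 3]
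$$
\frac{\Gamma(\theta_b)\,\Gamma(v_b+\theta_b/\alpha_b)}{\Gamma(m_b+\theta_b)\,\Gamma(\theta_b/\alpha_b)}\prod_{i:z_i=b}d_i!\,g_{\alpha_b}(d_i). \tag{2}
$$
Introduce conditionally independent auxiliary variables $\xi_b\sim\mathrm{Gamma}(\theta_b/\alpha_b,1)$. Write $\eta=(\xi_b,\alpha_b,\theta_b)_{b\in[K]}$, and let $Q$ be its prior. Integrating out $\pi$, $\mathcal B$ and $f$ gives the posterior
$$
\Pi(z,d\eta)\propto e^{F_\theta(n(z))}\prod_i\lambda_{z_i}(d_i)\;Q(d\eta),\qquad \lambda_b(d)=\xi_b\,g_{\alpha_b}(d), \tag{3}
$$
where
$$
F_\theta(n)=\sum_{a,b}\log\Gamma(n_{ab}+\zeta)+\sum_b\log\frac{\Gamma(n_{b+}+\omega)\,\Gamma(\theta_b)}{\Gamma(n_{b+}+K\zeta)\,\Gamma(m_b+\theta_b)}.
$$
Integrating (3) over $\xi$ returns exactly the B-VCM posterior. Given $z$, the parameters $\pi$ and $\mathcal B$ are recovered by Dirichlet draws.

### 2.3 Statistical Properties

Set $D=\lceil\log^2m\rceil$ and $L=\lceil\log\log m\rceil$. An observed node is *heavy* if $d_i\ge D$ and *light* otherwise. The *top nodes* are the $L$ nodes of largest degree. For a permutation $\sigma$ of $[K]$, let $\Omega_\sigma$ be the set of labellings with $z_i=\sigma(z_i^*)$ at every heavy node.

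**Proposition 2.3.** *Under Assumptions 2.1 and 2.2 and either prior, $\Pi(z\in\bigcup_\sigma\Omega_\sigma)\to1$ in probability.*

The leading term of the log posterior is described by
$$
I(P)=\sum_{a,b}P_{ab}\log\frac{P_{ab}}{q_aq_b},\qquad q_a=\tfrac12(P_{a+}+P_{+a}),
$$
where $P$ is a probability distribution on $[K]^2$. We write $I^*=I(W)$, which measures the contrast between the blocks.

## 3 Inference

### 3.1 A Collapsed Gibbs Sampling Algorithm

> **Algorithm 1.** Start from any labelling $z$. In each iteration:
>
> 1. Draw $\eta$ from $\Pi(\cdot\mid z)$. That is, draw the pairs $(\alpha_b,\theta_b)$ from the prior reweighted by (2), and then draw $\xi_b\sim\mathrm{Gamma}(v_b+\theta_b/\alpha_b,1)$.
> 2. Draw the labels of the top nodes jointly from their full conditional under (3).
> 3. Perform $D$ sweeps. A sweep visits all nodes in a fixed order and redraws each label from its full conditional under (3).

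Every step preserves $\Pi$. Under the block-specific prior we add one initialization step. Let $h_b$ be the number of heavy nodes currently labelled $b$, and put $\bar g_\alpha=\sum_{d\ge D}g_\alpha(d)$. The *plug-in step* replaces Step 1, in the second iteration only, by $\eta=\hat\eta$, where
$$
\hat\alpha_b=\frac{D\,N_{b,D}}{h_b}\ \text{ projected onto }[\alpha_-,\alpha_+],\qquad
\hat\xi_b=\frac{h_b}{\bar g_{\hat\alpha_b}},\qquad \hat\theta_b=\theta_-. \tag{4}
$$
If some $h_b$ is zero, Step 1 is performed as usual.

Let $\mathcal L_T(z^0)$ be the law of $(z,\eta)$ after $T$ iterations from $z^0$, followed by a uniformly random permutation of the block names.

**Theorem 3.1 (Rapid mixing).** *Suppose Assumption 2.1 holds, and consider either of the following settings.*

*(a) The prior is block-specific and the plug-in step is used. The true propensities are independent $\mathrm{GEM}(\alpha_b^*,\theta_b^*)$ sequences with $(\alpha_b^*,\theta_b^*)\in\Theta$.*

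*(b) The prior is shared and the plug-in step is not used. The true propensities are any that satisfy Assumption 2.2 with $\alpha_1^*=\dots=\alpha_K^*$.*

*There is a constant $C_*$, depending only on $K$ and $\Theta$, such that*
$$
\sup_{T\ge D^{C_*}}\ \max_{z^0}\ \big\|\mathcal L_T(z^0)-\Pi\big\|_{\mathrm{TV}}\longrightarrow0\quad\text{in probability.}
$$
*In setting (a) one may take $C_*=12$.*

The proof has three parts.

- The top nodes carry almost all the degree, so Step 2 finds the right mode. One sweep then corrects every heavy label.
- Given the heavy labels and $\eta$, the light nodes form components of bounded size that interact weakly.
- The remaining slow direction is the feedback between $\eta$ and the light labels. On a region holding almost all the posterior mass, the information lost by not observing these labels is, up to a small error, at most the information they would carry. What remains is the information in the heavy nodes, which is at least a $1/\mathrm{polylog}(m)$ fraction of the total in each block.

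**Remark 3.2 (Scalability).** A sweep costs $O(m)$ operations, and Step 2 enumerates $K^L=O((\log m)^{\log K})$ labellings. One posterior sample therefore costs $m(\log m)^{O(1)}$ operations, together with $(\log m)^{O(1)}$ draws from explicit densities in one or two dimensions.

### 3.2 The Selection of K

Let $\hat K$ be the number of singular values exceeding $m^{-1/4}$ of the matrix $(A_{ij}/m)$ restricted to the top nodes.

**Corollary 3.3.** *Put any proper prior on $K$, and use the block-specific prior given $K$. Suppose the parameters and data are drawn from this hierarchical model. Then $P(\hat K=K)\to1$. Run Algorithm 1 with $\hat K$ blocks and the plug-in step for $D^{12}$ iterations, from any start, and permute the block names at random. The total variation distance between its output and the joint posterior of $(K,z,\eta)$ tends to zero in probability.*

### 3.3 Sampling with an Explicit Propensity Matrix

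Algorithm 1 of [18] keeps $\mathcal B$ in its state. We consider this design with exact full conditionals, and call it the *explicit sampler*. An iteration draws $\mathcal B$ given $z$ and updates the pairs $(\alpha_b,\theta_b)$ within $\Theta$ by any rule. It then sweeps once through the labels given these parameters, with $\pi$ and $f$ integrated out.

**Theorem 3.4 (Freezing).** *Let $K\ge2$, and suppose Assumptions 2.1 and 2.2 hold. For each statement below there is $c>0$ such that, for data in a set of probability tending to one, the statement holds for the explicit sampler with probability at least $1-e^{-cm}$.*

*(a) Fix a node $i$ whose share $x_i=f_iw_{z_i^*}/2$ satisfies $x_i(1-x_i)>3\sqrt{2I^*}$. From any start, node $i$ keeps its initial label for $e^{cm}$ iterations.*

*(b) There is $\rho>0$, depending only on $W$, with the following property. If each block has a node of propensity at least $1-\rho$, and these $K$ nodes start with the same label, then they keep it for $e^{cm}$ iterations.*

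At weak contrast, part (a) freezes the largest nodes, about which the posterior is most certain. The propensities in (b) have positive probability under GEM laws. By Proposition 2.3, the worst-case mixing time of the explicit sampler is therefore exponential with positive probability, for every $W$ satisfying Assumption 2.1, even up to label switching.

## 4 Discussion

Under our assumptions, the full B-VCM posterior can be sampled at nearly the cost of reading the data. The largest nodes identify the correct mode when $\mathcal B$ is integrated out and they are updated together. The same nodes can become immovable when $\mathcal B$ is held fixed during their updates.

The results are asymptotic. We have not optimized the powers of $\log m$, and the sample size at which the bounds apply depends on $W$ and $f$. We do not know whether the plug-in step can be removed in Theorem 3.1(a). We have not treated unbounded priors for $\theta_b$, interactions with several commentators, or a deliberately overfitted $K$.

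## Appendix

The letters $c,C$ denote positive constants independent of $m$, and $m$ is taken large. Put $\alpha_\star=\max_b\alpha_b^*$, and fix $\delta>0$ with $4\delta<\min(1-\alpha_\star,\min_b\alpha_b^*)$. From now on $h_b$ is the number of heavy nodes in true block $b$.

Except in Lemma A.5 and Section A.7, probabilities for the data are conditional on $f$. When $f$ is random, dominated convergence removes the conditioning.

### A.1 The Observed Network

A *component* means a connected component of the multigraph induced on the light nodes. Let $X$ be the set of light nodes that have another light node as a neighbour. The *type* of a half-edge is its direction together with the true block of its other end. Types index the coordinates of the profiles.

**Lemma A.1.** *Fix $\varepsilon>0$ and a finite set $S$ carrying propensity at least $1-\varepsilon$ in each block. There is a constant $k_0$ such that, with probability tending to one:*

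1. *$v\le Dm^{\alpha_\star}$ and $\sum_{i,j}|A_{ij}/m-\bar A_{ij}|=o(1)$.*
2. *$h_b\ge m^{\alpha_b^*}/D$, and each block has more than $L$ nodes of degree at least $m/\log m$.*
3. *Every component contains at most $k_0$ interactions, and $|X|\le m^{\alpha_\star-\delta}$.*
4. *For every heavy $i$ and every type $\tau$, the fraction of half-edges at $i$ that have type $\tau$ and other end in $S$ is within $2\varepsilon$ of $p_{z_i^*}(\tau)$.*

*Proof.* Assumption 2.2 gives $\sum_{f_i\le t}f_i\le Ct^{1-\alpha_\star}$, and hence $Ev\le Cm^{\alpha_\star}$. Part 1 follows from Markov's inequality and Scheffé's lemma.

Take $t=C_0D/m$ with $C_0$ large. By Chernoff's bound, with probability tending to one, all of the at most $K/t$ nodes with $f_i\ge t$ have $d_i\ge cmf_i\ge D$. Assumption 2.2 now gives part 2.

On this event every light node has $f_i<t$. Consider sequences of $k$ distinct interactions among such nodes, in which each interaction after the first meets an earlier one. Their expected number is at most
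$$C_k\,m\,(mt\cdot t^{1-\alpha_\star})^{k-1}\le C_k\,m^{1-3\delta(k-1)},$$
which vanishes for large fixed $k$. The expected number of interactions among such nodes is at most $Cm\,t^{2-2\alpha_\star}=o(m^{\alpha_\star-\delta})$. This gives part 3.

For part 4, condition on the number $k$ of interactions containing $i$. They are i.i.d., and each contributes one or two half-edges at $i$. By (1), the ratio of the expected count in question to the expected degree lies in $[p_{z_i^*}(\tau)-\varepsilon,\ p_{z_i^*}(\tau)]$. For $k\ge D/2$, Hoeffding's inequality bounds the failure probability by $Ce^{-cD}$. Sum over $i$, using $Ev\le2m$. ∎

We work on this event, with $\varepsilon$ and $S$ chosen in Lemma A.2. The light nodes then have total degree at most $Dv=o(m/\log m)$.

### A.2 Heavy Nodes and the Proof of Proposition 2.3

By Stirling's formula, uniformly in $z$ and $\theta$,
$$
F_\theta(n)=mI(n/m)+a_m+O(\log m), \tag{5}
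$$
where $a_m$ depends only on $m$. Where all $n_{ab}\ge cm$, the smooth function $F_\theta$ satisfies
$$
\frac{\partial F_\theta}{\partial n_{ab}}=\log\frac{n_{ab}}{m_am_b}+O(1/m),\qquad \nabla^2F_\theta=O(1/m). \tag{6}
$$

Extend $z$ by $z^*$ to unobserved nodes, and define
$$R_{ab}=\sum_{i:\,z_i^*=a,\ z_i=b}f_i,\qquad e_\sigma(z)=\frac1m\sum_id_i\,1\{z_i\ne\sigma(z_i^*)\}.$$
Lemma A.1(1) gives, uniformly in $z$,
$$n(z)/m=R^\top WR+o(1),\qquad e_\sigma(z)=\sum_aw_a(1-R_{a\sigma(a)})+o(1).$$

The log-sum inequality gives $I(R^\top WR)\le I^*$ for every stochastic matrix $R$. Equality requires that, for each $(k,l)$, the ratio $W_{ab}/(w_aw_b)$ be constant on $\{(a,b):R_{ak}R_{bl}>0\}$. If a column of $R$ had positive entries in two rows $a$ and $a'$, this would force $p_a=p_{a'}$. So equality holds only for permutation matrices. By compactness, for every $u>0$ there is $\beta(u)>0$ such that
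$$
I(n(z)/m)\le I^*+o(1)\ \text{ for all }z,\qquad
\min_\sigma e_\sigma(z)\ge u\ \Longrightarrow\ I(n(z)/m)\le I^*-\beta(u). \tag{7}
$$

**Lemma A.2.** *There are $\varepsilon_0,c>0$ such that, whenever $e_\sigma(z)\le\varepsilon_0$:*

1. *If $i$ is heavy and $z_i\ne\sigma(z_i^*)$, then changing $z_i$ to $\sigma(z_i^*)$ increases $F_\theta$ by at least $cd_i$.*
2. *If $z'$ differs from $z$ at one node, then $e_{\sigma'}(z')>\varepsilon_0$ for all $\sigma'\ne\sigma$.*

*Proof.* Take $\sigma$ to be the identity. Given $\varepsilon$ and $S$, choose $\varepsilon_0<\min(\varepsilon,\min_{j\in S}w_{z_j^*}f_j)$. Then $z$ is correct on $S$. Any other permutation moves at least two blocks, and both meet $S$. This proves part 2.

For part 1, let $z_i=a$ and $z_i^*=b$, so that $i\notin S$. Before and after the correction, $n/m=W+O(\varepsilon)$. Integrate (6) along the segment between the two count matrices. A half-edge of type $\tau$ ending in $S$ contributes $\log\{p_b(\tau)/p_a(\tau)\}+O(\varepsilon)$. Every other half-edge contributes $O(1)$. By Lemma A.1(4), the gain is
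$$d_i\{\mathrm{KL}(p_b\|p_a)+O(\varepsilon)\},$$
with an implied constant depending only on $W$. Choose $\varepsilon$ small. ∎

Call $\eta$ *tame* if $m^{-1}\le\xi_b\le m^2$ for all $b$. Then $|\log\lambda_b(d)|\le C\log m$ for $d\le2m$. A draw in Step 1 is tame with probability $1-O(m^{-c})$, uniformly in $z$. The estimate (4) is tame when $z\in\bigcup_\sigma\Omega_\sigma$.

*Proof of Proposition 2.3.* It suffices to condition on a tame $\eta$. By (5) and (7), the labellings with $\min_\sigma e_\sigma>\varepsilon_0$ have total weight at most $K^ve^{-cm+Cv\log m}=o(1)$ times that of $z^*$.

If $e_\sigma(z)\le\varepsilon_0$, correct the wrong heavy labels one at a time. Each correction multiplies the weight by at least $e^{cD}$. The labellings of this kind outside $\Omega_\sigma$ therefore have total weight at most $(1+Ke^{-cD})^v-1=o(1)$ times that of $\Omega_\sigma$. ∎

**Lemma A.3.** *From any start, the first iteration of Algorithm 1 ends in $\bigcup_\sigma\Omega_\sigma$ with probability $1-O(m^{-c})$. An iteration that starts in this set changes some heavy label with probability $O(m^{-c})$.*

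*Proof.* Assume that $\eta$ is tame. Choose $\varepsilon_1\in(0,\varepsilon_0)$ so that $e_\sigma\le\varepsilon_1$ implies $I\ge I^*-\beta(\varepsilon_0)/2$.

Suppose $e_\sigma(z)\le\varepsilon_1$ and a heavy node is updated. A wrong label gives a state $z'$ of one of two kinds. Either $e_\sigma(z')\le\varepsilon_0$, and Lemma A.2(1) applies, or $\min_{\sigma'}e_{\sigma'}(z')>\varepsilon_0$, and (7) applies. So the update returns $\sigma(z_i^*)$ except with probability $Ke^{-cD}$.

Since $L\to\infty$, giving the top nodes their true labels makes $e_{\mathrm{id}}=o(1)$, whatever the other labels are. By (5) and (7), Step 2 therefore produces $e_\sigma<\varepsilon_1/2$ for some $\sigma$, except with probability $K^Le^{-cm}$. Light nodes can add only $o(1)$ to $e_\sigma$. Hence, except with probability $O(Dve^{-cD})$, the first sweep corrects all heavy labels and the other sweeps keep them.

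It remains to consider Step 2 from $z\in\Omega_{\mathrm{id}}$. Let $z'\ne z$ differ from $z$ only at top nodes. If $e_{\mathrm{id}}(z')\le\varepsilon_0$ or $\min_\sigma e_\sigma(z')>\varepsilon_0$, its relative weight is at most $e^{-cD}$, as before.

Otherwise $e_\sigma(z')\le\varepsilon_0$ for some $\sigma\ne\mathrm{id}$. Correct the heavy labels of $z'$ towards $\sigma$, reaching $z''\in\Omega_\sigma$. By Lemma A.1(2), some corrected node has degree at least $m/\log m$, so $F_\theta$ increases by at least $cm/\log m$. But $n(z'')$ is within $O(Dv)$ of a relabelling of $n(z)$. Since $I$ is Lipschitz near $W$, (5) gives $F_\theta(n(z''))-F_\theta(n(z))=o(m/\log m)$. So $z'$ again has relative weight at most $e^{-cD}$. There are only $K^L$ choices of $z'$. ∎

### A.3 Light Nodes

Put $\Omega=\Omega_{\mathrm{id}}$ and $\mu=\Pi(\cdot\mid z\in\Omega)$. Let $\mu_\eta$ be the conditional law of $z$ given $\eta$ under $\mu$. Set $\kappa=D^2/m$, so that $v\kappa\le m^{-3\delta}$.

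**Lemma A.4.** *Let $Z=\sum_{i\ \mathrm{light}}\phi_i(z_i)$ for real functions $\phi_i$. The following hold uniformly in $\eta$, with moments taken under $\mu_\eta$.*

1. *From any state in $\Omega$, $D$ sweeps of the light nodes give a law within total variation distance $ve^{-cD}$ of $\mu_\eta$.*
2. *$\operatorname{Var}Z\le(1+Cv\kappa)\big(\sum_{i\ \mathrm{light}}E\phi_i^2+k_0\sum_{i\in X}E\phi_i^2\big)$.*
3. *If all $|\phi_i|\le u$, then $\log Ee^{Z-EZ}\le Cvu^2$.*
4. *If the values of $\log\lambda_b(d)$ at $\eta$ and $\eta'$ differ by at most $u\le1$ for all $b$ and $d<D$, then $\mu_{\eta'}(z_i=b)=\mu_\eta(z_i=b)\{1+O(u+v\kappa)\}$.*

*Proof.* No interaction joins two components. Relabellings of two components therefore change $n$ additively, by $O(D)$ each. By (6) we obtain:

(∗) Relabelling one component multiplies each full conditional probability of another component, or of a node in it, by $1+O(\kappa)$.

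A component has at most $k_0+1$ nodes and $k_0$ interactions. So (6) also shows that the conditional log odds at a light node vary by only $O(1)$ over $\Omega$.

For part 1, couple two copies optimally at each update. Let $x$ components disagree at the start of a sweep, and let $x'$ disagree at some time during it, including the start. By (∗), $Ex'-x\le Cv\kappa\,Ex'$. Each component agrees at the end of the sweep with probability at least $c$, since each of its boundedly many updates agrees with probability bounded below. The expected number of disagreeing components thus contracts by $1-c+o(1)$ per sweep. Take one copy stationary.

Next, condition on any set of components, and on two different values for one further component. We claim:

(∗∗) The two conditional laws of the remaining components can be coupled with at most one disagreeing component in expectation.

To see this, run the two random-scan chains that update whole components, coupled optimally. Under a stationary law of the coupled chain, the expected number $x$ of disagreements satisfies $x\le Cv\kappa(x+1)$ by (∗). Hence $x\le1$.

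By (∗), each full conditional probability of a component is within a factor $1+O(v\kappa)$ of the marginal probability. Combining this with (∗) and (∗∗) gives, for distinct components $\mathcal C$ and $\mathcal C'$,
$$
|\mu_\eta(z_{\mathcal C'}=y\mid z_{\mathcal C})-\mu_\eta(z_{\mathcal C'}=y)|\le C\kappa\,\mu_\eta(z_{\mathcal C'}=y).
$$
The sums $Z_{\mathcal C}=\sum_{i\in\mathcal C}\phi_i$ therefore satisfy $|\operatorname{Cov}(Z_{\mathcal C},Z_{\mathcal C'})|\le C\kappa\,E|Z_{\mathcal C}|\,E|Z_{\mathcal C'}|$. Cauchy–Schwarz gives $\operatorname{Var}Z\le(1+Cv\kappa)\sum_{\mathcal C}EZ_{\mathcal C}^2$, and a second application gives part 2.

For part 3, reveal the components one at a time. By (∗∗), the Doob martingale of $Z$ has increments $O(u)$, so Hoeffding's lemma applies.

For part 4, replace each marginal by the conditional probability given $z=z^*$ outside the component of $i$. This costs a factor $1+O(v\kappa)$. Passing from $\eta$ to $\eta'$ changes the log odds of this conditional law by $O(u+D/m)$. ∎

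### A.4 Reduction to a Two-Block Sampler

The *ideal chain* for a law $\nu$ of $(z,\eta)$ alternates exact draws from $\nu(\eta\mid z)$ and $\nu(z\mid\eta)$. Both $\Pi$ and Algorithm 1 are symmetric in the block names, so we may suppose that the first iteration ends in $\Omega$. By Lemmas A.3 and A.4(1), any polylogarithmic number of further iterations can be coupled to the ideal chain for $\mu$, with failure probability $o(1)$.

By Proposition 2.3, it now suffices to show that the ideal chain comes within $o(1)$ of $\mu$ in $D^{C_*}-2$ steps. In setting (b) it starts from an arbitrary $z\in\Omega$. In setting (a) it starts from $z\sim\mu_{\hat\eta}$. Later iterations preserve $\Pi$ and cannot increase the distance.

Let $\Phi$ denote the variance or the entropy $\operatorname{Ent}G=EG\log G-EG\log EG$. Suppose that, for all positive functions $G(z)$,
$$
\Phi_\nu(G)\le\Lambda\,E_\nu\Phi_\nu(G\mid\eta). \tag{8}
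$$
With $\bar G=E(G\mid\eta)$ we have $\Phi(G)=\Phi(\bar G)+E\Phi(G\mid\eta)$. If $z$ has density $G$ relative to $\nu$, the next $\eta$ has density $\bar G$. So (8) and data processing show that each step of the ideal chain contracts the $\chi^2$ or Kullback–Leibler divergence, respectively, by $1-1/\Lambda$.

We use two standard facts.

*Perturbation* [10]. If $\tilde\nu$ satisfies (8) and $M^{-1}\le d\nu/d\tilde\nu\le M$, then $\nu$ satisfies (8) with constant $M^2\Lambda$. Indeed, $\Phi(G)$ is the infimum over constants $a$ of the mean of a nonnegative function, namely $(G-a)^2$ or $G\log(G/a)-G+a$. The quantity $E\Phi(G\mid\eta)$ is the same infimum over functions $a(\eta)$.

*Strong log-concavity* [5, 6]. If a density $e^\psi$ on a box satisfies $-\nabla^2\psi\succeq\operatorname{diag}(k_l)$ with all $k_l>0$, then for smooth $H>0$,
$$
\operatorname{Var}H\le\sum_l\frac{E(\partial_lH)^2}{k_l},\qquad
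\operatorname{Ent}H\le\sum_l\frac{1}{2k_l}E\frac{(\partial_lH)^2}{H}. \tag{9}
$$

Finally, let $F_-$ be $F_\theta$ with all $\theta_b=\theta_-$. On $\Omega$ we have $m_b\asymp m$, so
$$
e^{F_\theta-F_-}\asymp\prod_bm^{\theta_--\theta_b}. \tag{10}
$$

### A.5 Proof of Theorem 3.1(b)

Let $h=\min_bh_b$, so that $h\ge m^{\alpha_\star}/D\ge v/D^2$. Put $U=[h/2,2v]^K$. Given any $z\in\Omega$, we have $\xi\in U$ except with probability $Ce^{-ch}$. We may therefore replace $\mu$, and its ideal chain, by those of $\nu=\mu(\cdot\mid\xi\in U)$.

Under a reference law $\tilde\nu$, let $(z,\xi)\in\Omega\times U$ have density proportional to
$$e^{F_-(n(z))}\prod_b\xi_b^{v_b(z)}e^{-\xi_b},$$
and let $(\alpha,\theta)$ be independent of $(z,\xi)$. In (3), the factor $\prod_ig_\alpha(d_i)$ does not depend on $z$, and $(\xi_b/v)^{\theta/\alpha-1}$ lies between fixed powers of $D$. By (10), the law of $(\alpha,\theta)$ can be chosen so that $D^{-C_1}\le d\nu/d\tilde\nu\le D^{C_1}$, where $C_1$ depends only on $K$ and $\Theta$.

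Let $e^\psi$ be the marginal density of $\xi$ under $\tilde\nu$. For a direction $x$, put $u_b=x_b/\xi_b$. Differentiating twice, with moments conditional on $\xi$, and using Lemma A.4(2),
$$
-\partial_x^2\psi=\sum_bu_b^2\,Ev_b-\operatorname{Var}\sum_{i\ \mathrm{light}}u_{z_i}
\ \ge\ \sum_bh_bu_b^2-C(v^2\kappa+|X|)|u|^2 .
$$
By Lemma A.1, $v^2\kappa+|X|=o(h)$. Hence $-\partial_x^2\psi\ge h|x|^2/(8v^2)$.

Moreover $\partial_b\bar G=\operatorname{Cov}(G,v_b\mid\xi)/\xi_b$. The variational formula for entropy and Lemma A.4(3) give, for all real $s$,
$$s\operatorname{Cov}(G,v_b\mid\xi)\le\operatorname{Ent}(G\mid\xi)+Cvs^2\bar G.$$
Optimizing over $s$ gives $\operatorname{Cov}(G,v_b\mid\xi)^2\le Cv\,\bar G\operatorname{Ent}(G\mid\xi)$. By (9),
$$\operatorname{Ent}\bar G\le C(v/h)^3\,E\operatorname{Ent}(G\mid\xi).$$
So $\nu$ satisfies the entropy form of (8) with $\Lambda\le CD^{6+2C_1}$.

The initial divergence is $\log(1/\nu(z))\le Cm\log m$. After $\Lambda D$ steps it is $o(1)$. Pinsker's inequality completes the proof, with $C_*=8+2C_1$. ∎

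### A.6 Proof of Theorem 3.1(a)

Define
$$
s_\alpha(d)=\partial_\alpha\log g_\alpha(d)=\frac1\alpha-\sum_{k=1}^{d-1}\frac1{k-\alpha},\qquad
r_\alpha(d)=-\partial_\alpha s_\alpha(d)=\frac1{\alpha^2}+\sum_{k=1}^{d-1}\frac1{(k-\alpha)^2}.
$$
Uniformly on $[\alpha_-,\alpha_+]$, the function $r_\alpha$ is bounded and increasing in $d$, and $|s_\alpha(d)|\le C(1+\log d)$. Also,
$$\bar g_\alpha=\prod_{k=1}^{D-1}(1-\alpha/k)\ge c/D,\qquad g_\alpha(D)=\alpha\bar g_\alpha/D.$$

**Typical posterior states.** Let $X_b(z)$ count the nodes of $X$ labelled $b$. Let $\mathcal G_t$ be the event that, for all $b$ and all $d\le D$,
$$
|N_{b,d}-v_bg_{\alpha_b}(d)|,\quad |\xi_b-v_b|,\quad \Big|\sum_{i:z_i=b}s_{\alpha_b}(d_i)\Big|\ \le\ t\sqrt{v_b}+t^2, \tag{11}
$$
$$
X_b\le16D^2v_b\max_a(v_a/m_a)+2t^2, \tag{12}
$$
with $0/0=0$.

**Lemma A.5.** *For $t\in\{\log m,\,D^5\}$, with probability tending to one, $\mu(\mathcal G_t^c)\le e^{-ct^2}$.*

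*Proof.* First draw $(\mathbf Y_m,z,\alpha,\theta)$ from the Bayesian model, and then draw $\xi$ as in Step 1.

Condition on $m_b$, $\alpha_b$ and $\theta_b$. By (2), the probability that block $b$ has $k$ nodes whose degrees, in random order, are $d_1,\dots,d_k$ is
$$
\frac{m_b!\,\Gamma(\theta_b)\,\Gamma(k+\theta_b/\alpha_b)}{k!\,\Gamma(m_b+\theta_b)\,\Gamma(\theta_b/\alpha_b)}\prod_{i=1}^kg_{\alpha_b}(d_i)\ \le\ m^C\prod_{i=1}^kg_{\alpha_b}(d_i),
$$
whenever $\sum_id_i=m_b$. Under $g_\alpha$, the score $s_\alpha$ is centred and uniformly subexponential. Apply Bernstein's inequality to i.i.d. Sibuya variables and to the gamma law, and sum over $k\le2m$. This bounds the probability that (11) fails by $m^Ce^{-ct^2}$.

For (12), condition on the blocks at both ends of every interaction and on the multiset of degrees in each block. By exchangeability, the light half-edges of block $a$ form a uniform subset of its $m_a$ half-edges. This subset has a fixed size $\ell_a\le Dv_a$, and the subsets are independent across blocks. Any $k$ given half-edges of block $a$ are all light with probability at most $(\ell_a/m_a)^k$.

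Let $M_b$ count the interactions that meet block $b$ and have two light ends. Then
$$P(M_b\ge k)\le\gamma^k/k!,\qquad \gamma=D^2v_b\max_a(v_a/m_a).$$
This is at most $e^{-k}$ when $k\ge8\gamma$. Since $X_b\le2M_b$, we conclude that $\mathcal G_t^c$ has Bayesian probability at most $m^Ce^{-ct^2}$.

Next we compare with the true law. The probability of $(\mathbf Y_m,z)$ is $\prod_{a,b}W_{ab}^{n_{ab}}$ times the product of (2) over $b$. By Stirling's formula, the first factor is at most $m^C$ times its Dirichlet average. The logarithm of (2) is $Cm\log m$-Lipschitz on $\Theta$. Integrating over an $m^{-2}$-neighbourhood of the true value shows that (2) is also at most $m^C$ times its prior average.

Summing over $z$, the true law of $\mathbf Y_m$ is at most $m^C$ times its Bayesian marginal. Hence $E\,\Pi(\mathcal G_t^c)\le m^Ce^{-ct^2}$ under the true law. The lemma follows from Markov's inequality, since $t^2\ge\log^2m$ and $\Pi(\Omega)\to1/K!$. ∎

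**A window for the parameters.** Use the coordinates $y_b=(\log\xi_b,\alpha_b)$. Let $U_t$ be the box of admissible $\eta$ with
$$|y_b-\hat y_b|_\infty\le D^3t/\sqrt{h_b}\quad\text{for all }b.$$
The estimate $\hat\eta$ is the same for all $z\in\Omega$, and $h_b\ge m^{4\delta}$.

For $z\in\Omega$ and either value of $t$, (11) gives
$$h_b=v_b\bar g_{\alpha_b}+O(Dt\sqrt{v_b}),\qquad N_{b,D}=v_b\alpha_b\bar g_{\alpha_b}/D+O(t\sqrt{v_b}).$$
Both relative errors are $O(D^2t/\sqrt{h_b})$. Since $|\partial_\alpha\log\bar g_\alpha|\le C\log D$, the event $\mathcal G_t$ implies $\eta\in U_t$.

Put $U=U_{D^5}$ and $\nu=\mu(\cdot\mid\eta\in U)$. Then
$$
\mu(\eta\notin U)\le e^{-cD^{10}}. \tag{13}
$$
On $U$ we have $|y_b-\hat y_b|_\infty\le m^{-\delta}$ and $\xi_b\le CDh_b$.

We claim that, for every $\eta\in U$ and $d<D$, with expectations under $\mu_\eta$,
$$
|EN_{b,d}-\lambda_b(d)|+|h_b-\xi_b\bar g_{\alpha_b}|+EX_b\le Cm^{-\delta/2}h_b. \tag{14}
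$$
By Lemma A.5, some $\eta_0$ has $\mu_{\eta_0}(\mathcal G^c_{\log m})\le e^{-cD}$, and necessarily $\eta_0\in U$. At $\eta_0$, (14) follows from (11) and (12), because $m_a\asymp m$ on $\Omega$. Across $U$, the quantities $\log\lambda_b(d)$ and $\log(\xi_b\bar g_{\alpha_b})$ vary by $O(m^{-\delta}\log D)$. Lemma A.4(4) therefore extends (14) to all of $U$.

**Log-concavity.** Under a reference law $\tilde\nu$ on $\Omega\times U$, let $(z,y)$ have density proportional to
$$
e^{F_-(n(z))}\prod_be^{-\xi_b}\prod_i\lambda_{z_i}(d_i). \tag{15}
$$
Let $\theta$ be independent, with density proportional to $\prod_b\hat\xi_b^{\,\theta_b/\hat\alpha_b}m^{-\theta_b}$. By (3), (10) and the width of $U$, the ratio $d\nu/d\tilde\nu$ is bounded above and below by constants.

Let $e^\psi$ be the marginal density of $y$ under $\tilde\nu$. Fix a direction $(u_b,u_b')_{b\in[K]}$, and put $\phi_b(d)=u_b+u_b's_{\alpha_b}(d)$. Along this direction, with moments conditional on $y$,
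$$
-\partial^2\psi=\sum_b\Big\{\xi_bu_b^2+u_b'^2\,E\sum_{i:z_i=b}r_{\alpha_b}(d_i)\Big\}-\operatorname{Var}\sum_{i\ \mathrm{light}}\phi_{z_i}(d_i).
$$
Heavy nodes have $r_\alpha(d_i)\ge r_\alpha(D)$. Lemma A.4(2) and (14) thus give
$$
-\partial^2\psi\ge\sum_b\Big\{\xi_b\,\mathcal Q_{\alpha_b}(u_b,u_b')-CD^2m^{-\delta/2}h_b(u_b^2+u_b'^2)\Big\},
$$
where, dropping the subscript $\alpha$,
$$
\mathcal Q(u,u')=u^2+u'^2\Big\{\sum_{d<D}g(d)r(d)+\bar g\,r(D)\Big\}-\sum_{d<D}g(d)\{u+u's(d)\}^2 .
$$

Let $\bar s=\partial_\alpha\log\bar g$, so that $-\partial_\alpha\bar s=r(D)-\alpha^{-2}$. Differentiating $\sum_{d<D}g(d)+\bar g=1$ once and twice gives
$$
\sum_{d<D}gs=-\bar g\bar s,\qquad \sum_{d<D}g(r-s^2)=\bar g\{\bar s^2-r(D)+\alpha^{-2}\}.
$$
Substituting, we obtain the identity
$$
\mathcal Q(u,u')=\bar g\,\big\{(u+u'\bar s)^2+u'^2/\alpha^2\big\}.
$$
Since $|\bar s|\le C\log D$ and $\xi_b\bar g_{\alpha_b}\sim h_b$, it follows that
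$$-\partial^2\psi\ge D^{-1}\sum_bh_b(u_b^2+u_b'^2).$$

The gradient of $\bar G$ in $y_b$ is the conditional covariance of $G$ with
$$\sum_{i\ \mathrm{light}}1\{z_i=b\}\,\big(1,\,s_{\alpha_b}(d_i)\big).$$
By Lemma A.4(2) and (14), each coordinate of this sum has conditional variance at most $D^2h_b$. Cauchy–Schwarz and (9) give $\operatorname{Var}\bar G\le CD^3E\operatorname{Var}(G\mid y)$. So $\nu$ satisfies the variance form of (8) with $\Lambda\le CD^3$.

**The plug-in step gives a warm start.** Take densities in the coordinates $(y,\theta)$. Bayes' rule gives
$$\mu_{\hat\eta}(z)/\nu(z)=\nu(\hat\eta\mid z)/\nu(\hat\eta).$$
Up to a bounded error, $\log\nu(z,\cdot)$ is $Cm\log m$-Lipschitz on $U$. The box $U$ contains a cube of side $m^{-2}$ with a corner at $\hat\eta$. Thus $\nu(\hat\eta\mid z)\le m^C$.

For the denominator, take $(z,\eta)\in\mathcal G_{\log m}$ with $z\in\Omega$, and consider the logarithm of (15) as a function of $y_b$.

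- By (11), its gradient at $y_b$ is $O(\sqrt{Dh_b}\,\log m)$.
- Its Hessian is $O(Dh_b)$ throughout $U$.
- The displacement $|y_b-\hat y_b|_\infty$ is at most $D^3\log m/\sqrt{h_b}$.

Changing $\theta$ alters $\log\nu$ by $O(\log m)$. Taylor's theorem therefore gives $\nu(z,\hat\eta)\ge e^{-CD^8}\nu(z,\eta)$. Sum and integrate over $\mathcal G_{\log m}$, which has $\nu$-probability at least $1/2$. Since $U$ has bounded volume, we get $\nu(\hat\eta)\ge e^{-CD^8}$. Consequently,
$$
\mu_{\hat\eta}(z)\le e^{CD^8}\nu(z)\le2e^{CD^8}\mu(z)\qquad\text{for all }z\in\Omega. \tag{16}
$$

**Conclusion.** Start the ideal chain for $\mu$ from $\mu_{\hat\eta}$. By (16), its law is at most $2e^{CD^8}\mu$ at every step. By (13), the probability that it draws some $\eta\notin U$ within $D^{12}$ steps is at most $2D^{12}e^{CD^8-cD^{10}}=o(1)$. Until then it can be coupled exactly to the ideal chain for $\nu$.

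After $D^{12}-3$ steps of the latter chain, the $\chi^2$ divergence of $z$ from $\nu$ is at most $e^{CD^8-cD^9}=o(1)$. One more step gives the same bound for $(z,\eta)$. Finally, $\|\nu-\mu\|_{\mathrm{TV}}=o(1)$ by (13). ∎

### A.7 Proof of Corollary 3.3

Under the prior, $W$ is almost surely positive and nonsingular, so Assumption 2.1 holds. The matrix $\bar A$ has rank $K$.

Fix one node in each block. With probability tending to one these are all top nodes, since their degrees are of order $m$. The restriction of $\bar A$ to the top nodes then has its $K$th singular value bounded below. Since $E\sum_{i,j}(A_{ij}/m-\bar A_{ij})^2\le1/m$, Weyl's inequality gives $P(\hat K=K)\to1$.

The expected posterior probability of $\{K\ne\hat K\}$ equals $P(K\ne\hat K)$, so it tends to zero. Apply Theorem 3.1(a) given the parameters, and average over them by dominated convergence. ∎

### A.8 Proof of Theorem 3.4

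For $P=n(z)/m$, put
$$J(z)=\sum_{a,b}P_{ab}\log\frac{P_{ab}}{P_{a+}\mathcal B(a,b)}.$$
Fix $\varepsilon>0$, and let $z^0$ be the labelling at the start of an iteration. By Stirling's formula, the conditional density of $\mathcal B$ relative to its prior is at most $m^Ce^{-mJ(z^0)}$. Hence $J(z^0)\le\varepsilon$ except with probability $m^Ce^{-\varepsilon m}$.

Each update in the sweep preserves the conditional law $\mu_{\mathcal B}$ of the labels, which satisfies
$$\log\mu_{\mathcal B}(z)=m\{I(P)-J(z)\}+\text{const}+O(v\log m).$$
By stationarity, the probability of being at $z$ after any given number of updates is at most $\mu_{\mathcal B}(z)/\mu_{\mathcal B}(z^0)$. Use $0\le I\le I^*+o(1)$, and take a union bound over the $v$ updates and $K^v$ labellings. Except with probability $e^{-\varepsilon m/2}$,
$$
J(z^0)\le\varepsilon,\quad\text{and}\quad J(z)\le I^*+3\varepsilon\ \text{ throughout the sweep.} \tag{17}
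$$
It remains to show that, for small $\varepsilon$, (17) prevents the moves in question. A union bound over iterations then proves the theorem with $c=\varepsilon/4$.

(a) Put $u=\sqrt{2(I^*+3\varepsilon)}$. By Pinsker's inequality, each of
$$\sum_{a,b}|P_{ab}-q_aq_b|,\qquad\sum_a|P_{a+}-q_a|,\qquad\sum_{a,b}|P_{ab}-P_{a+}\mathcal B(a,b)|$$
is at most $u$. Hence $\sum_aq_a\|\mathcal B(a,\cdot)-q\|_1\le3u$ at every state visited.

Suppose that node $i$ moves, changing $q$ to $q'$, and put $x=d_i/2m=x_i+o(1)$. Then $\|q-q'\|_1=2x$ and $\sum_a\min(q_a,q_a')=1-x$. The triangle inequality gives $2x(1-x)\le6u$. For small $\varepsilon$ this contradicts the hypothesis.

(b) Take $\rho\le1/6$ and $\varepsilon=\rho^2/2$, and suppose that the $K$ nodes all have label 1 in $z^0$. Then $P_{11}\ge1-3\rho$. Pinsker's inequality and $J(z^0)\le\varepsilon$ give $\mathcal B(1,b)\le8\rho$ for $b\ne1$.

If the first of these nodes to move takes label $b$, the new state has $P_{1b}\ge W_{\min}/2$, where $W_{\min}$ is the smallest entry of $W$. Therefore
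$$J\ge\tfrac12W_{\min}\log\frac1{8\rho}-\log K.$$
For small enough $\rho$, depending only on $W$, this contradicts (17). ∎
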